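# Learning the Population: A Short Proof of Doob's Theorem for Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams (2017) shows that a Bayesian who samples from an identified finite mixture learns the mixture up to equivalence, for all true parameters outside a set of prior probability zero. The parameter and signal spaces may be any complete separable metric spaces. This paper proves the theorem directly, without invoking Doob's consistency theorem. The true parameter almost surely matches the long-run frequencies of the signals, so the posterior given all signals must sit on the parameters that match them. No ordering of the components and no measurable estimator are needed. When signals have jointly measurable densities, Williams's result on the convergence of individual beliefs follows in a few more lines.

> The opinion which is fated to be ultimately agreed to by all who investigate, is what we mean by the truth…
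>
> Peirce, *How to Make Our Ideas Clear*

## 1 Introduction

An agent who listens to a large population may not know which of its members share his tastes. He can still hope to learn how tastes are distributed, and then read his own signal in that light. Williams (2017) makes this precise with two results. His Theorem 12, Doob's theorem for finite mixture models, says that the distribution of types is learned when it is identified. His Proposition 5 describes the beliefs that individuals hold in the limit. Both hold for prior-almost every population.

The obstacle is that many parameter vectors describe one population. Types can be relabeled, two types can coincide, and a type can have no members. Doob's (1949) theorem requires a one-to-one parametrization, so the existing proofs first build one. Doob's theorem then has a hard step of its own: showing that the parameter is a measurable function of the data.

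Both steps can be dropped. Say that a parameter *fits* an infinite sequence of signals if it predicts their long-run frequencies. The argument has three parts.

1. By the law of large numbers, the true parameter almost surely fits. By identification, the parameters that fit are then exactly those equivalent to it.
2. An event of probability one has conditional probability one. Hence the posterior given the whole sequence sits on the parameters that fit.
3. By martingale convergence, the finite-sample posteriors converge to this posterior.

Section 2 compares the argument with earlier proofs. Section 3 sets out the model and Section 4 states the results. Section 5 gives extensions and Section 6 concludes. Appendix A contains the complete proof.

## 2 Related Literature

Williams (2017) orders the parameter space by means of the Borel isomorphism theorem. He defines a map that merges repeated components and sorts the rest, proves that the map and its image are Borel, applies Doob's theorem on the image, and transfers the conclusion back. A separate continuity argument gives the limit of individual beliefs.

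Reduction to a one-to-one model goes back to Nobile (1994). The simplest version I know is due to Miller (2022), who allows an unknown number of components but assumes Euclidean parameters, positive weights, and almost surely distinct components. Bariletto et al. (2026) follow his strategy for mixtures of experts.

All of these proofs cite Doob's theorem. Miller (2018), following Ghosh and Ramamoorthi (2003), proves that theorem in full. He uses the strong law, martingale convergence, and the Lusin–Souslin theorem on injective images of Borel sets, which supplies the measurable estimator. The set of fitting pairs used below is taken from that proof.

The closest argument is in Choi and Ramamoorthi (2008, Section 7.2). They note that posteriors converge weakly to the conditional distribution given all the data, which is Lemma 3 below. They also work with a full-measure set of parameter–data pairs. They require this set to determine the parameter uniquely, and they identify the limiting posterior by constructing a measurable estimator with a theorem of descriptive set theory.

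The contribution here is to replace that construction with one identity, equation (4). Because the identity does not require uniqueness, the reduction to a one-to-one model disappears too. Using a conditional distribution in place of a measurable inverse is a familiar device elsewhere in probability, as in Yamada and Watanabe (1971), and I claim only its application to this theorem.

## 3 Learning from a Mixed Population

### 3.1 A Two-Type Example

Suppose there are two types, with real parameters $\theta^1,\theta^2$ and shares $\gamma_1,\gamma_2$. An agent's signal is his parameter plus standard normal noise. A population in which everyone has parameter zero is described by each of the vectors

$$(\theta^1,\theta^2,\gamma_1,\gamma_2)=(0,0,\gamma,1-\gamma),\quad (0,y,1,0),\quad (y,0,0,1),$$

where $\gamma\in[0,1]$ and $y\in\mathbb R$. Signals cannot distinguish among them, so the most that can be learned is this unbounded set.

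Concentration on every neighborhood of the set is more than weak convergence of the distribution of types. The inequality $\gamma_1|\theta^1|+\gamma_2|\theta^2|<1$ defines one such neighborhood. It excludes every vector $(0,m,1-1/m,1/m)$, although their type distributions converge weakly to $\delta_0$. Theorem 1 covers all neighborhoods.

### 3.2 The Model

Let $\Theta$ and $S$ be complete separable metric spaces with their Borel sigma algebras. Each $\theta\in\Theta$ has a signal distribution $F_\theta$ on $S$, and $\theta\mapsto F_\theta(B)$ is measurable for every Borel set $B$.

Let $\Omega=\Theta^T\times\Delta^T$, where $\Delta^T$ is the set of probability vectors of length $T$. A point $\omega=(\theta^1,\dots,\theta^T,\gamma_1,\dots,\gamma_T)$ determines a distribution of parameters and a distribution of signals,

$$\pi_\omega=\sum_{t=1}^T\gamma_t\delta_{\theta^t},\qquad G_\omega=\sum_{t=1}^T\gamma_tF_{\theta^t}.$$

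The points *equivalent* to $\omega$ form the set $[\omega]=\{\omega':\pi_{\omega'}=\pi_\omega\}$. The family is *identified* if $G_{\omega'}=G_\omega$ implies $\pi_{\omega'}=\pi_\omega$. The converse implication always holds, so identification means that

$$[\omega]=\{\omega':G_{\omega'}=G_\omega\}.\tag{1}$$

Nature draws $\omega^*$ from a prior $\Pi$ on $\Omega$. Write $\pi^*=\pi_{\omega^*}$. Given $\omega^*$, the pairs $(\theta_i^*,s_i)$, $i=1,2,\dots$, are independent, with $\theta_i^*$ drawn from $\pi^*$ and $s_i$ then drawn from $F_{\theta_i^*}$. The sequence $\mathbf s=(s_1,s_2,\dots)$ therefore has the conditional product law $G_{\omega^*}^\infty$.

Write $\mathbf s^n=(s_1,\dots,s_n)$. Let $\Pi(\cdot\mid\mathbf s^n)$ and $\Pi_i(\cdot\mid\mathbf s^n)$ be any versions of the conditional distributions of $\omega^*$ and $\theta_i^*$ given $\mathbf s^n$. The symbols $\Pr$ and $\mathbb E$, and the unqualified words "almost surely," refer to the joint law of all these variables.

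Williams also assumes that the $F_\theta$ are mutually absolutely continuous and have densities continuous in $\theta$ and $s$. Such densities are jointly measurable, so both results below cover his setting.

## 4 Long-Run Beliefs

The first result is Williams's Theorem 12.

**Theorem 1 (Doob's Theorem for Finite Mixtures).** *In the model of Section 3.2, suppose the family is identified. For every prior $\Pi$ there is a Borel set $\Omega_0$ with $\Pi(\Omega_0)=1$ such that, for each $\omega\in\Omega_0$ and $G_\omega^\infty$-almost every $\mathbf s$,*

$$\Pi(V\mid\mathbf s^n)\to1\quad\text{for every open }V\supset[\omega].$$

The exceptional sequences do not depend on $V$. Repeated components and zero weights may have positive prior probability.

Now suppose that the $F_\theta$ have jointly measurable densities $f_\theta(s)$ with respect to a sigma-finite measure. An agent who knew the population distribution $\pi_\omega$ and saw his own signal would hold the belief

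$$\Pi_i(A\mid s_i,\pi_\omega)=\frac{\int_A f_\theta(s_i)\,\pi_\omega(d\theta)}{\int_\Theta f_\theta(s_i)\,\pi_\omega(d\theta)}.\tag{2}$$

If the denominator vanishes, which has probability zero under $G_\omega$, define the belief to be $\pi_\omega$. The second result, Williams's Proposition 5, says that agents approach this benchmark. The symbol $\Rightarrow$ denotes weak convergence.

**Proposition 2 (Belief Convergence).** *In the model of Section 3.2, suppose the family is identified and has densities as above. Fix an agent $i$. For $\Pi$-almost every $\omega^*$ and $G_{\omega^*}^\infty$-almost every $\mathbf s$,*

$$\Pi_i(\cdot\mid\mathbf s^n)\Rightarrow\Pi_i(\cdot\mid s_i,\pi^*).$$

## 5 Extensions

### 5.1 Other Parameter Spaces

The proof of Theorem 1 uses the mixture structure only through (1). Taking (1) as the definition of $[\omega]$, it applies word for word to any measurable family of distributions $G_\omega$ on $S$ indexed by a complete separable metric space. For a one-to-one family, it proves Doob's consistency theorem itself. For the disjoint union of the spaces $\Theta^T\times\Delta^T$, it allows a prior on the number of types.

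### 5.2 Finite Samples Only

Appendix A cites two textbook facts about conditioning: conditional distributions exist, and conditional probabilities converge as signals accumulate. Neither concerns identification or consistency. As a check that neither conceals the difficulty, Appendix B proves Theorem 1 from the given finite-sample posteriors without using them. That argument needs some estimates, and nothing else in the paper depends on it.

## 6 Conclusion

The usual route to consistency for mixtures selects one description of each population and recovers it measurably from the data. The theorem needs neither operation. The truth almost surely fits the signals, so an agent who conditions on all of them is certain that it fits. Under identification, he is then certain of the population distribution.

## References

Bariletto, Nicola, Huy Nguyen, Nhat Ho, and Alessandro Rinaldo. 2026. "On Bayesian Softmax-Gated Mixture-of-Experts Models." arXiv:2604.20551.

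Billingsley, Patrick. 1999. *Convergence of Probability Measures.* 2nd ed. Wiley.

Choi, Taeryon, and R. V. Ramamoorthi. 2008. "Remarks on Consistency of Posterior Distributions." *IMS Collections*, 3: 170–186.

Doob, Joseph L. 1949. "Application of the Theory of Martingales." In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

Dudley, Richard M. 2002. *Real Analysis and Probability.* Cambridge University Press.

Ghosh, J. K., and R. V. Ramamoorthi. 2003. *Bayesian Nonparametrics.* Springer.

Kallenberg, Olav. 2002. *Foundations of Modern Probability.* 2nd ed. Springer.

Kleijn, B. J. K. 2017. "On the Frequentist Validity of Bayesian Limits." arXiv:1611.08444.

Miller, Jeffrey W. 2018. "A Detailed Treatment of Doob's Theorem." arXiv:1801.03122.

Miller, Jeffrey W. 2022. "Consistency of Mixture Models with a Prior on the Number of Components." arXiv:2205.03384.

Nobile, Agostino. 1994. "Bayesian Analysis of Finite Mixture Distributions." PhD thesis, Carnegie Mellon University.

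Shalizi, Cosma R. 2009. "Dynamics of Bayesian Updating with Dependent Data and Misspecified Models." *Electronic Journal of Statistics*, 3: 1039–1074.

Ville, Jean. 1939. *Étude Critique de la Notion de Collectif.* Gauthier-Villars.

Williams, Cole Randall. 2017. "Echo Chambers: Disagreement and Polarization in Bayesian Learning." Manuscript, University of California, Irvine, December 3.

Yamada, Toshio, and Shinzo Watanabe. 1971. "On the Uniqueness of Solutions of Stochastic Differential Equations." *Journal of Mathematics of Kyoto University*, 11(1): 155–167.

## A Mathematical Appendix

Besides the strong law of large numbers and basic measure theory, the proof uses two facts.

**Conditional distributions.** Let $Z$ be a random element of a complete separable metric space, and $Y$ a random element of any measurable space. There is a probability kernel $\mu(\cdot\mid y)$ such that, for every bounded jointly measurable $h$,

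$$\mathbb E[h(Z,Y)\mid Y]=\int h(z,Y)\,\mu(dz\mid Y)\quad\text{almost surely}.\tag{3}$$

See Dudley (2002, Theorem 10.2.2), who derives existence from the tightness of Borel probability measures, and Kallenberg (2002, Theorem 6.4) for the formula. Write $\Pi(\cdot\mid\mathbf s)$ for this kernel when $Z=\omega^*$ and $Y=\mathbf s$.

**Lévy's theorem.** For every event $A$, $\Pr(A\mid\mathbf s^n)\to\Pr(A\mid\mathbf s)$ almost surely (Kallenberg, 2002, Theorem 7.23).

**Lemma 3.** *Let $Z$ be a random element of a complete separable metric space, with conditional distributions $\mu_n$ given $\mathbf s^n$ and $\mu_\infty$ given $\mathbf s$. Almost surely,*

$$\liminf_n\mu_n(V)\ge\mu_\infty(V)\quad\text{for every open }V.$$

*Proof.* Take a countable base closed under finite unions. By Lévy's theorem, almost surely $\mu_n(U)\to\mu_\infty(U)$ for every $U$ in the base. Each nonempty open $V$ is the union of an increasing sequence $U_k$ from the base, so $\liminf_n\mu_n(V)\ge\mu_\infty(U_k)\uparrow\mu_\infty(V)$. ∎

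**Proof of Theorem 1.** Let $\mathcal B$ be a countable base of $S$ closed under finite intersections. Probability measures that agree on $\mathcal B$ are equal. Define the set of parameters that fit $\mathbf s$ by

$$M(\mathbf s)=\Big\{\omega:\ \frac1n\sum_{j=1}^n\mathbf 1_B(s_j)\to G_\omega(B)\ \text{ for all }B\in\mathcal B\Big\}.$$

The condition $\omega\in M(\mathbf s)$ involves countably many limits of measurable functions, so it is jointly measurable in $(\omega,\mathbf s)$.

By the strong law applied conditionally on $\omega^*$, almost surely $\omega^*\in M(\mathbf s)$. When this occurs, a parameter $\omega$ fits exactly when $G_\omega$ and $G_{\omega^*}$ agree on $\mathcal B$. Hence $M(\mathbf s)=[\omega^*]$ by (1).

Applying (3) to the indicator of $\omega\in M(\mathbf s)$ and taking expectations gives

$$\mathbb E\big[\Pi(M(\mathbf s)\mid\mathbf s)\big]=\Pr\big(\omega^*\in M(\mathbf s)\big)=1.\tag{4}$$

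The integrand is at most one, so it equals one almost surely. Thus

$$\Pi([\omega^*]\mid\mathbf s)=1\quad\text{almost surely}.\tag{5}$$

By Lemma 3 with $Z=\omega^*$, almost surely every open $V\supset[\omega^*]$ satisfies

$$\liminf_n\Pi(V\mid\mathbf s^n)\ge\Pi(V\mid\mathbf s)=1.$$

The pairs $(\omega^*,\mathbf s)$ excluded along the way lie in one measurable null set $N$. By Fubini's theorem, the Borel set $\Omega_0=\{\omega:G_\omega^\infty\{\mathbf s:(\omega,\mathbf s)\in N\}=0\}$ has prior probability one. ∎

**Proof of Proposition 2.** Given $\omega^*$, the pair $(\theta_i^*,s_i)$ is independent of the other signals. By Bayes' rule, the conditional distribution of $\theta_i^*$ given $(\omega^*,\mathbf s)$ is therefore $\Pi_i(\cdot\mid s_i,\pi^*)$. Expression (2) is a ratio of finite sums of measurable functions of $(\omega,s_i)$. By the tower property and (3), a conditional distribution of $\theta_i^*$ given $\mathbf s$ is

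$$\mu_\infty(A)=\int_\Omega\Pi_i(A\mid s_i,\pi_\omega)\,\Pi(d\omega\mid\mathbf s).$$

For every $A$, the integrand is constant on $[\omega^*]$. So (5) gives $\mu_\infty=\Pi_i(\cdot\mid s_i,\pi^*)$ almost surely.

Now apply Lemma 3 with $Z=\theta_i^*$. Its conclusion is equivalent to $\mu_n\Rightarrow\mu_\infty$ by the portmanteau theorem (Billingsley, 1999, Theorem 2.1). Fubini's theorem finishes the proof as before. ∎

## B Mathematical Appendix

This appendix gives the optional second argument of Section 5.2. It uses two classical results (Dudley, 2002, Theorem 7.1.4 and Section 7.5).

**Egorov's theorem.** An almost surely convergent sequence of real random variables converges uniformly on events of probability arbitrarily close to one.

**Lusin's theorem.** Given a Borel probability measure on a complete separable metric space, any Borel map into a separable metric space has a continuous restriction to compact sets of probability arbitrarily close to one.

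The first-crossing step below is the one behind Ville's (1939) maximal inequality. Egorov's theorem is used in posterior asymptotics by Shalizi (2009), and the link between confidence sets and credible sets is studied by Kleijn (2017).

**Second proof of Theorem 1.** Enumerate $\mathcal B$ as $B_1,B_2,\dots$ and put

$$d(G,G')=\sum_k2^{-k}|G(B_k)-G'(B_k)|.$$

This is a separable metric on probability measures on $S$, and $\omega\mapsto G_\omega$ is Borel for it. Let $\widehat G_n$ be the empirical distribution of $\mathbf s^n$. By the strong law, $d(G_{\omega^*},\widehat G_n)\to0$ almost surely.

Fix $\varepsilon\in(0,1)$. The two theorems give a compact set $K\subset\Omega$, on which $\omega\mapsto G_\omega$ is continuous, and constants $\eta_n\to0$ with the following property. For

$$C_n=\{\omega\in K:d(G_\omega,\widehat G_n)\le\eta_n\},$$

the event $A=\{\omega^*\in C_n\text{ for all }n\}$ has probability at least $1-\varepsilon^2$.

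Let $\tau$ be the first $n$ with $\Pi(C_n\mid\mathbf s^n)<1-\varepsilon$, or $\infty$ if there is none. Both $C_n$ and $\{\tau=n\}$ are determined by $\mathbf s^n$, so the definition of the posterior gives

$$\varepsilon\Pr(\tau=n)\le\Pr(\tau=n,\ \omega^*\notin C_n)\le\Pr(\{\tau=n\}\setminus A).$$

Summing over $n$ gives $\Pr(\tau<\infty)\le\varepsilon$. Hence $H_\varepsilon=A\cap\{\tau=\infty\}$ has probability at least $1-2\varepsilon$.

Suppose $H_\varepsilon$ occurs, and let $V\supset[\omega^*]$ be open. On the compact set $K\setminus V$, the function $\omega\mapsto d(G_\omega,G_{\omega^*})$ is continuous and, by (1), positive. It is therefore bounded away from zero there. On $C_n$ it is at most $2\eta_n$. So $C_n\subset V$ for large $n$, and $\liminf_n\Pi(V\mid\mathbf s^n)\ge1-\varepsilon$.

Since $\Pr(H_{1/m})\to1$, almost surely infinitely many of the events $H_{1/m}$ occur. On that event, $\Pi(V\mid\mathbf s^n)\to1$ for every open $V\supset[\omega^*]$. Fubini's theorem gives $\Omega_0$ as in Appendix A. ∎
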